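# THE WORST-CASE LOSS OF OPTIMALLY WEIGHTED QUADRATIC REGRESSION MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the weights of a quadratic regression model can always be chosen so that the model is about as accurate as the sampled values allow. The objective has an $L$-Lipschitz Hessian, the sample set is any poised subset of a trust region of radius $\Delta$ in $\mathbb{R}^n$, and the bounds on the computational errors are at least $\epsilon L\Delta^3$, where $0<\epsilon\le1$. We compare the worst-case error under the best weights with that of the best method using the same data. For fixed $n$, the largest possible ratio has order $1$ if $n=1$, order $\epsilon^{-2/3}$ if $n=2$, and order $\epsilon^{-1}$ if $n\ge3$. The lower bounds persist when the weights depend on the data. We also give an explicit nondiagonal weight matrix, built from a minimum spanning tree of the sample set. Its ratio is bounded by a polynomial in the number of points, whatever their positions and error bounds.

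**Key words.** Derivative-Free Optimization, Weighted Regression Models, Optimal Recovery, Poisedness.

**AMS subject classifications.** 90C56, 65D05, 41A63

## 1. Introduction.

When function values are expensive, a model-based optimization method should extract what it can from those it already has. Billups, Larson, and Graf [2] proposed fitting the quadratic model by weighted regression, with weights of the form

$$w_i^{-2}=L^2\|y^i-y^0\|^6+\epsilon_i^2. \tag{1.1}$$

Here $y^0$ is the trust region center, $\epsilon_i$ measures the computational error at $y^i$, and a proportionality constant has been absorbed into $L$. They point out that their derivation ignores the correlation between the Taylor errors at different points, and they call for further study of the weights.

This suggests a question about all weighting schemes at once. *On a given sample set, is there always some choice of weights that comes within a constant factor of the most accurate way of building a model?* If so, the neglected correlation is harmless. The question matters for sample sets that are not well poised, since those are the sets on which an algorithm spends evaluations to improve the geometry.

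Several earlier results favor weighted regression. Local polynomial regression has high asymptotic minimax efficiency for regular designs [9], and moving least squares is near-best on quasi-uniform sets [14]. For irregular sets, the closest work is by Davydov and Schaback [7]. They minimize error bounds such as $\sum_i|c_i|\,\|y^i-x\|^3$ over differentiation formulas with coefficients $c_i$, and show that weighted least squares nearly attains the minimum. Such bounds, like the poisedness bounds in [2, 5, 6], estimate each Taylor error separately. Recent bounds for other quadratic models are given in [4]. It has long been known that a degenerate configuration need not be inaccurate [1]. Kernel formulas are optimal in Hilbert space norms (see [8]), and the extension algorithms of Fefferman and Klartag [12] are optimal up to dimensional constants on every finite set. To our knowledge, the best weights have not been compared with the best method, uniformly over sample sets, for functions with Lipschitz Hessian.

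We show that the answer is yes only for $n=1$, and we determine the order of the loss. Suppose that the sample set is poised and lies in the trust region, and that all error bounds are at least $\epsilon L\Delta^3$, with $0<\epsilon\le1$. Up to constants depending on $n$, the largest loss of the best weights is (Theorem 4.5)

$$1\quad(n=1),\qquad \epsilon^{-2/3}\quad(n=2),\qquad \epsilon^{-1}\quad(n\ge3).$$

The upper bounds hold for any number of points. The lower bounds use ten points in the plane, and one more point than interpolation requires when $n\ge3$. They apply to every fit that minimizes a strictly increasing function of the absolute residuals.

The loss disappears once correlation is taken into account. Formula (1.1) is the special case, for the star centered at $y^0$, of a covariance formula attached to any spanning tree of the sample set. For a minimum spanning tree on $p_1$ points, generalized least squares is within a factor $Cp_1^4$ of the best method, where $C$ is absolute (Theorem 5.2).

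Section 2 defines the quantities being compared. The lower bounds are proved in §3 and the upper bounds in §4. Regression along a tree is the subject of §5, and §6 gives conclusions.

**Notation.** $\|\cdot\|$ denotes the Euclidean norm and the induced norms of matrices and derivatives $D^af$, and $\|\cdot\|_F$ is the Frobenius norm. $B$ is the closed unit ball and $\|f\|_B=\max_B|f|$. $\mathcal P$ is the space of polynomials of degree at most two, which we call quadratics; its dimension is $q_1=(n+1)(n+2)/2$. The coordinate vectors are $e^j$. The letter $C$ denotes absolute constants, while $c_n$ and $C_n$ denote positive constants depending only on $n$. Their values may change from line to line.

## 2. Background.

After shifting and scaling, the trust region is $B$ and $L=1$. All errors are then measured in units of $L\Delta^3$. Let $\mathcal F$ be the set of $C^2$ functions on $\mathbb{R}^n$ with 1-Lipschitz Hessian. If $T$ is the quadratic Taylor polynomial of $f\in\mathcal F$ at the origin, then

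$$|f-T|\le\tfrac16,\qquad \|\nabla(f-T)\|\le\tfrac12,\qquad \|\nabla^2(f-T)\|\le1\qquad\text{on }B. \tag{2.1}$$

A *sample set* $Y=\{y^0,\dots,y^p\}\subset B$ consists of $p_1=p+1$ distinct points. Each has a *tolerance* $\epsilon_i>0$, also written $\epsilon_y$ for the point $y$. The set is *poised* if no nonzero quadratic vanishes on it.

DEFINITION 2.1. *A* rule *is any map $A:\mathbb{R}^{p_1}\to\mathcal P$. Its error is*

$$\kappa(A)=\sup\left\{\|f-A(\bar f)\|_B:\ f\in\mathcal F,\ |\bar f_i-f(y^i)|\le\epsilon_i\ \text{for all }i\right\}.$$

*The infimum of $\kappa(A)$ over all rules is denoted $\kappa^*(Y)$.*

Central differences show that $\|\nabla P(0)\|\le\|P\|_B$ and $\|\nabla^2P\|\le4\|P\|_B$ for $P\in\mathcal P$. By (2.1), the gradient and Hessian errors of $A$ on $B$ are therefore at most $5\kappa(A)+2$. Bounding $\kappa(A)$ is thus the same as making the models fully quadratic in the sense of [2, 6].

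DEFINITION 2.2. *A quadratic $m$ is* undominated *for the data $\bar f$ if no $m'\in\mathcal P$ satisfies $|m'(y^i)-\bar f_i|\le|m(y^i)-\bar f_i|$ for all $i$, with at least one strict inequality.*

Weighted regression minimizes $\sum_iw_i^2(m(y^i)-\bar f_i)^2$ with $w_i>0$. Its output is undominated, even if the weights are chosen after seeing the data. So are $\ell_1$ fits and Huber fits.

For poised $Y$, we take the infimum of $\kappa(A)$ over three classes of rules:

- $\kappa^U(Y)$, over rules whose output is always undominated;
- $\kappa^W(Y)$, over weighted regression with fixed positive weights;
- $\kappa^I(Y)$, over interpolation on poised subsets of $q_1$ points.

Then

$$\kappa^*(Y)\le\kappa^U(Y)\le\kappa^W(Y)\le\kappa^I(Y). \tag{2.2}$$

For the last inequality, let the weights outside the subset tend to zero. The regression operator converges to the interpolation operator. The errors converge too, since both operators reproduce $T$ and the data minus the values of $T$ are bounded.

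We need two standard facts. The first is from optimal recovery [16], and the second is the maximum determinant argument.

LEMMA 2.3. *Let $\Omega(Y)=\sup\{\|f\|_B: f\in\mathcal F,\ |f(y^i)|\le\epsilon_i\text{ for all }i\}$. Then*

$$\max\{\Omega(Y),\tfrac1{24}\}\le\kappa^*(Y)\le2\Omega(Y)+\tfrac16 .$$

*Proof.* For $f$ as in the definition of $\Omega$, zero data are consistent with both $f$ and $-f$, so $\kappa^*\ge\Omega$. By Chebyshev's theorem, $x_1^3/6$ is at distance at least $1/24$ from $\mathcal P$. For the upper bound, choose any $\tilde f\in\mathcal F$ consistent with the data and return its Taylor polynomial at the origin. Since $\|(f-\tilde f)/2\|_B\le\Omega$, the bound follows from (2.1). ∎

LEMMA 2.4. *Let $\mathcal L$ be a compact set of linear functionals spanning the dual of $\mathcal P$. There are $\lambda_1,\dots,\lambda_{q_1}\in\mathcal L$ such that $|\lambda(P)|\le q_1\max_j|\lambda_j(P)|$ for all $\lambda\in\mathcal L$ and $P\in\mathcal P$.*

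*Proof.* Maximize $|\det(\lambda_1,\dots,\lambda_{q_1})|$. By Cramer's rule, each $\lambda\in\mathcal L$ is a combination of the $\lambda_j$ with coefficients in $[-1,1]$. ∎

## 3. Sample sets on which all weights fail.

The examples resemble a line search followed by a few finite difference probes. Let $n\ge2$ and $0<\epsilon\le1/2$. Consider a sample set, with all tolerances equal to $\epsilon$, that consists of:

- *axis points* $te^1$, $t\in X$, where $X\subset[-\frac12,\frac12]$ is finite and contains three numbers at mutual distances at least $\frac14$;
- for each $j\ge2$, two *probes* $te^1+\epsilon e^j$, $t\in X_j$, where $X_j$ consists of two numbers in $[-\frac12,\frac12]$ at distance at least $\frac14$;
- *far points* $(e^j+e^k)/2$, $2\le j\le k\le n$.

The *foot* of the probe $te^1+\epsilon e^j$ is $te^1$; it need not be a sample point. The *quotient* of a function $g$ at this probe is $(g(te^1+\epsilon e^j)-g(te^1))/\epsilon$.

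LEMMA 3.1. *Such a set is poised and has the following properties.*

1. *If the values of $P\in\mathcal P$ at the axis and far points, and its quotients at the probes, are bounded in absolute value by $\beta$, then $\|P\|_B\le C_n\beta$.*
2. *Quadratics vanishing on the $x_1$-axis take arbitrary values at the probes and far points.*
3. *If $m$ is undominated for the exact values of $f=x_1^3/6$, then $\|f-m\|_B\ge|(f-m)(te^1)|/(8\epsilon)$ for every foot $te^1$.*

*Proof.* Write

$$P(x)=P_0(x_1)+\sum_{j\ge2}x_j(b_j+b_j'x_1)+\sum_{2\le j\le k}a_{jk}x_jx_k. \tag{3.1}$$

The axis values bound the coefficients of $P_0$ by $C\beta$. The quotients in direction $j$ equal $b_j+b_j't+\epsilon a_{jj}$ for $t\in X_j$, so they bound $b_j'$ and $b_j+\epsilon a_{jj}$. Since $P(e^j)=P_0(0)+b_j+a_{jj}$ and $\epsilon\le1/2$, both $b_j$ and $a_{jj}$ are bounded by $C\beta$. The other far points bound the remaining $a_{jk}$. This proves part 1.

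If $P$ vanishes on $Y$, then $P_0=0$, so the quotients vanish and $P=0$. Thus $Y$ is poised. The quadratics with $P_0=0$ form a space of dimension $q_1-3$, which is the number of probes and far points. Part 2 follows.

By part 2, an undominated $m$ has zero residual at every probe. On the segment $\{te^1+se^j:|s|\le\frac12\}\subset B$, the function $f-m$ is a quadratic in $s$ that vanishes at $s=\epsilon$. Markov's inequality bounds its derivative by $8\|f-m\|_B$, which gives part 3. ∎

PROPOSITION 3.2. *Let $n\ge3$ and $0<\epsilon\le1/2$. There is a poised set of $q_1+1$ points, containing the origin and with all tolerances $\epsilon$, such that $\kappa^*(Y)\le C_n$, while every undominated fit to the exact values of $x_1^3/6$ has error at least $1/(4096\epsilon)$.*

*Proof.* Take $X=\{-\frac14,0,\frac14,\frac12\}$, $X_2=\{-\frac14,\frac12\}$, and $X_j=\{0,\frac14\}$ for $j\ge3$. The feet are exactly the four axis points.

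If $f\in\mathcal F$ and $|f|\le\epsilon$ on $Y$, the quotients of $f$ are at most 2 in absolute value. By (2.1), its Taylor polynomial satisfies Lemma 3.1(1) with $\beta=5/2$. Hence $\Omega(Y)\le C_n$, and Lemma 2.3 bounds $\kappa^*(Y)$.

Now let $f=x_1^3/6$ and $m\in\mathcal P$. The third difference of $f-m$ over the axis points is $1/64$. The absolute values of its coefficients sum to 8, so $|f-m|\ge1/512$ at some foot. Apply Lemma 3.1(3). ∎

In the plane there are only two probes, and a fit can interpolate at both feet. We therefore leave the feet out of the sample set, and place other points so that the values at the feet can be extrapolated.

PROPOSITION 3.3. *Let $n=2$ and $0<\epsilon\le1/512$. There is a poised set of ten points, containing the origin and with all tolerances $\epsilon$, such that $\kappa^*(Y)\le C$, while every undominated fit to the exact values of $x_1^3/6$ has error at least $\epsilon^{-2/3}/192$.*

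*Proof.* Let $h=\epsilon^{1/3}\le1/8$, and take

$$X=\{0\}\cup\{\pm(\tfrac12-kh):k=1,2,3\},\qquad X_2=\{-\tfrac12,\tfrac12\}.$$

Let $f\in\mathcal F$ with $|f|\le\epsilon$ on $Y$. Third differences of $f$ with step $h$ are bounded by $h^3=\epsilon$, so $|f(\pm\frac12e^1)|\le8\epsilon$. The quotients of $f$ are then bounded by 9, and $\kappa^*(Y)\le C$ as before.

Now let $f=x_1^3/6$, let $m$ be undominated, and write

$$r(t)=(f-m)(te^1)=\tfrac16(t-\tau_1)(t-\tau_2)(t-\tau_3),\qquad\tau_k\in\mathbb C.$$

An argument of Fejér [13] shows that all $\tau_k$ lie in $J=[-\frac12+h,\frac12-h]$. If not, replace each $\tau_k$ by its nearest point in $J$. The resulting real cubic $\tilde r$ satisfies $|\tilde r|\le|r|$ on $J$, with strict inequality wherever $r\ne0$, and hence at some point of $X$. Add the quadratic $(r-\tilde r)(x_1)$ to $m$, and restore the values off the axis by Lemma 3.1(2). The result dominates $m$, a contradiction.

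Two of the roots are nonpositive, or two are nonnegative. In the first case $|r(\frac12)|\ge\frac16\cdot\frac14\cdot h$, and in the second the same bound holds at $-\frac12$. Lemma 3.1(3) gives $\|f-m\|_B\ge h/(192\epsilon)$. ∎

Both propositions use exact data, and reducing the tolerances cannot increase $\kappa^*$. So for $n\ge2$ the loss is also unbounded when there is no computational error.

## 4. Error analysis for arbitrary sample sets.

We now show that these examples are the worst possible. By (2.2), it suffices to find a good interpolation subset.

### 4.1. A bound in every dimension.

PROPOSITION 4.1. *Let $Y$ be poised with all $\epsilon_i\ge\epsilon$, where $0<\epsilon\le1$. Then $\kappa^I(Y)\le Cq_1\epsilon^{-1}\kappa^*(Y)$. If $n=1$, then $\kappa^I(Y)\le35\kappa^*(Y)$.*

*Proof.* Apply Lemma 2.4 to the functionals $P\mapsto P(y)/\epsilon_y$. Since $\mathcal P\subset\mathcal F$, Lemma 2.3 shows that the selected poised subset $S$ satisfies

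$$\|P\|_B\le q_1\kappa^*(Y)\max_{y\in S}|P(y)|/\epsilon_y\qquad\text{for all }P\in\mathcal P. \tag{4.1}$$

If $m$ interpolates the data on $S$, then $|m-T|\le\epsilon_y+\frac16\le2\epsilon_y/\epsilon$ there. Hence $\|f-m\|_B\le2q_1\kappa^*/\epsilon+\frac16$.

For $n=1$, interpolation of exact values has error at most $\frac16\prod_{y\in S}|x-y|\le\frac43$. By (4.1), the computational errors add at most $3\kappa^*$. Both claims now follow from $\kappa^*\ge1/24$. ∎

### 4.2. The planar case.

Throughout this subsection, $n=2$. We compare $\kappa^I$ and $\kappa^*$ through a poisedness constant that uses first differences as well as values.

Adjoin an abstract point $*$ to a sample set $S$, and define a metric on $S^*=S\cup\{*\}$ by

$$\omega(y,z)=\|y-z\|+\epsilon_y+\epsilon_z\quad(y\ne z\text{ in }S),\qquad \omega(y,*)=1+\epsilon_y .$$

The triangle inequality holds because $S\subset B$. For a function $u$ on $S$, let $N_S(u)$ be its Lipschitz constant on $(S^*,\omega)$, with $u(*)=0$. Define

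$$K(S)=\sup\{\|P\|_B:P\in\mathcal P,\ N_S(P)\le1\}.$$

Then $K(S)\ge1$, and $K(S)$ is finite exactly when $S$ is poised.

LEMMA 4.2. *If $Y$ is poised and all $\epsilon_i\ge\epsilon$, where $0<\epsilon\le1$, then $K(Y)\le C\epsilon^{-2/3}\kappa^*(Y)$.*

*Proof.* Let $N_Y(P)\le1$. The function

$$x\mapsto\min_{z\in Y}\left(P(z)+\epsilon_z+\|x-z\|\right)$$

is 1-Lipschitz, and its value at $y\in Y$ lies in $[P(y)-\epsilon_y,P(y)+\epsilon_y]$. Each of these intervals meets $[-1,1]$, so truncating the function to $[-1,1]$ preserves both properties.

Convolve the truncated function with a standard mollifier of radius $h=\epsilon^{1/3}$. The result $G$ satisfies

$$|G|\le1,\qquad |G(y)-P(y)|\le\epsilon_y+h\ \ (y\in Y),\qquad\|D^3G\|\le C_0h^{-2},$$

with an absolute constant $C_0\ge2$. Thus $f=h^2(P-G)/C_0$ belongs to $\mathcal F$, and $|f(y)|\le(\epsilon_y+h^3)/2\le\epsilon_y$ on $Y$. By Lemma 2.3, $\|P\|_B\le1+C_0h^{-2}\kappa^*\le Ch^{-2}\kappa^*$. ∎

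The next lemma is the main step. It depends on the fact that $\dim\mathcal P=6$.

LEMMA 4.3. *There is an absolute constant $C$ such that every poised planar set $S$ with $7\le|S|\le12$ has a point $y$ with $K(S\setminus\{y\})\le CK(S)$.*

*Proof.* Suppose not. Then there is a sequence of poised sets $S$ of a fixed size $s\ge7$, with labeled points, along which

$$K(S\setminus\{y\})/K(S)\to\infty\qquad\text{for every }y\in S. \tag{4.2}$$

We suppress the sequence index, and use $O$ and $o$ along the sequence. After passing to a subsequence, every ratio of two nonzero $\omega$-distances converges in $[0,\infty]$. Let $r_y$ be the distance from $y$ to $S^*\setminus\{y\}$, and let $\mathbf 1_y$ be the indicator of $y$. Note that $N_S(r_y\mathbf 1_y)=1$.

*Step 1: for each $y\in S$ there is $P_y\in\mathcal P$ with*

$$N_S(P_y-r_y\mathbf 1_y)=o(1),\qquad\|P_y\|_B=O(K(S)). \tag{4.3}$$

By (4.2), there is $P\neq0$ with $N_{S\setminus\{y\}}(P)=o(\|P\|_B/K(S))$. Normalize it so that $N_S(P)=1$. Then $\|P\|_B\le K(S)$, so $\delta=N_{S\setminus\{y\}}(P)\to0$.

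By McShane's theorem [15], the restriction of $P$ to $S\setminus\{y\}$ extends to a function $v$ on $S$ with $N_S(v)=\delta$. On $S$ we have $P-v=\tau\mathbf 1_y$, where $|\tau|/r_y\in[1-\delta,1+\delta]$. Take $P_y=(r_y/\tau)P$.

*Step 2: clusters.* Call a labeled subset $G\subset S$ a *cluster* if $|G|\ge2$ and

$$\operatorname{diam}_\omega G=o\big(\operatorname{dist}_\omega(G,S^*\setminus G)\big).$$

Two clusters that meet are nested. Otherwise, for $x\in G\cap G'$, $y\in G\setminus G'$, and $y'\in G'\setminus G$, each of $\omega(x,y)$ and $\omega(x,y')$ would be negligible compared with the other.

The minimal clusters are therefore disjoint. Let $c\ge0$ be their number, and let $Z$ consist of one point from each. We claim that

$$\operatorname{dist}_\omega(y,Z\cup\{*\})=O(r_y)\qquad\text{for every }y\in S. \tag{4.4}$$

Indeed, the set $\{z\in S^*:\omega(y,z)=O(r_y)\}$ has at least two elements. If it does not contain $*$, it is a cluster, so it contains a minimal cluster and hence a point of $Z$.

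For $z\in Z$, the tolerance $\epsilon_z$ is at most the diameter of its cluster. It follows that, for distinct $z,z'\in Z$,

$$\omega(z,*)=1+o(1),\qquad\omega(z,z')=(1+o(1))\|z-z'\|. \tag{4.5}$$

*Step 3: quadratics that are independent on $Z$.* If $c\ge1$, let $Q_1=1$. If $c\ge2$, let $z_1,z_2\in Z$ realize the Euclidean diameter $\rho$ of $Z$, and let

$$Q_2(x)=(z_2-z_1)^T(x-z_1)/\rho .$$

If $c\ge3$, choose a third point $z_3\in Z$. Exchanging $z_1$ and $z_2$ if necessary, assume $\|z_3-z_2\|\ge\rho/2$. Let $v_j$ be the unit vector along $z_3-z_j$, and let

$$Q_3(x)=v_1^T(x-z_1)\;v_2^T(x-z_2)/\rho .$$

Then $Q_3(z_1)=Q_3(z_2)=0$ and $Q_3(z_3)\ge\|z_3-z_1\|/2$.

Let $Q=\sum_{j\le t}b_jQ_j$ with $t\le\min\{c,3\}$. By (4.5), the value of $Q$ at $z_1$ (or at the only point of $Z$) controls $b_1$. The difference $Q(z_2)-Q(z_1)$ controls $b_2$, and $Q(z_3)-Q(z_1)$ then controls $b_3$. Thus

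$$\max_j|b_j|=O(N_Z(Q)). \tag{4.6}$$

*Step 4: counting dimensions.* Let $Z\subset S'\subset S$ and $t\le\min\{c,3\}$, and suppose that $N_{S'}(Q_j)=O(1)$ for $j\le t$. We claim that, uniformly in the coefficients,

$$\max_{y,j}\{|a_y|,|b_j|\}=O(N_{S'}(P))\qquad\text{for }P=\sum_{y\in S'\setminus Z}a_yP_y+\sum_{j\le t}b_jQ_j . \tag{4.7}$$

To see this, let $u=\sum a_yr_y\mathbf 1_y+\sum b_jQ_j$. Restricting $u$ to $Z$ and using (4.6) gives $|b_j|=O(N_{S'}(u))$. So $\sum a_yr_y\mathbf 1_y$ has norm $O(N_{S'}(u))$. It vanishes on $Z\cup\{*\}$, so (4.4) gives $|a_y|=O(N_{S'}(u))$. Finally, $N_{S'}(P-u)=o(\max|a_y|)$ by (4.3), and this term can be absorbed. This proves (4.7).

In particular, the quadratics in (4.7) are eventually linearly independent, so

$$|S'|-c+t\le6. \tag{4.8}$$

Since $N_S(Q_1)\le1$ and $N_S(Q_2)\le2$, we may first take $S'=S$ and $t=\min\{c,2\}$. As $s\ge7$, (4.8) forces $c\ge3$ and $s\le c+4$.

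Next let $S'$ be the union of the minimal clusters. By (4.5), each has diameter $o(\rho)$, so $S'$ lies in a ball of radius $O(\rho)$ about $z_1$. On this ball, $Q_3=O(\rho)$ and $\nabla Q_3=O(1)$. We may therefore take $t=3$, which gives $2c\le|S'|\le c+3$. Hence

$$c=3,\qquad|S'|=6,\qquad S=S'\cup\{y^*\}\ \text{ for a single point }y^*.$$

*Step 5: the point $y^*$ can be removed.* For this $S'$, the six quadratics in (4.7) form a basis of $\mathcal P$. Their norms on $B$ are $O(K(S)+1/\rho)$, so (4.7) gives

$$K(S')=O(K(S)+1/\rho).$$

Let $v$ be a unit vector orthogonal to $y^*-z_1$, and let $R(x)=(v^T(x-z_1))^2/\rho$. Just as for $Q_3$, we have $N_{S'}(R)=O(1)$. Also $R(y^*)=0$, and for $y\in S'$,

$$R(y)-R(y^*)=\frac{v^T(y-z_1)}{\rho}\;v^T(y-y^*)=O(\|y-y^*\|).$$

Thus $N_S(R)=O(1)$. Evaluating $R$ at $\pm v$ shows that $\|R\|_B\ge1/\rho$, so $1/\rho=O(K(S))$. Therefore $K(S')=O(K(S))$, contradicting (4.2). ∎

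PROPOSITION 4.4. *If $n=2$, $Y$ is poised, and all $\epsilon_i\ge\epsilon$ with $0<\epsilon\le1$, then $\kappa^I(Y)\le C\epsilon^{-2/3}\kappa^*(Y)$.*

*Proof.* The norm $N_Y$ is the maximum of the absolute values of finitely many functionals, each involving at most two sample points. Lemma 2.4 gives $S_0\subset Y$ with $|S_0|\le12$ and $K(S_0)\le6K(Y)$. At most six applications of Lemma 4.3 give a set $S$ of six points with $K(S)\le CK(Y)$.

Let $m$ interpolate the data on $S$. By (2.1) and the definition of $\omega$, we have $N_S(m-T)\le1$. Hence $\|f-m\|_B\le K(S)+\frac16$, and Lemma 4.2 completes the proof. ∎

### 4.3. The order of the loss.

THEOREM 4.5. *Let $\alpha_1=0$, $\alpha_2=2/3$, and $\alpha_n=1$ for $n\ge3$. For $0<\epsilon\le1$,*

$$c_n\,\epsilon^{-\alpha_n}\ \le\ \sup_Y\frac{\kappa^W(Y)}{\kappa^*(Y)}\ \le\ C_n\,\epsilon^{-\alpha_n},$$

*where the supremum is over all poised sample sets $Y\subset B\subset\mathbb{R}^n$ with tolerances at least $\epsilon$. The same bounds hold with $\kappa^U$ or $\kappa^I$ in place of $\kappa^W$, and also if all tolerances are required to equal $\epsilon$.*

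*Proof.* By (2.2), the upper bounds follow from Propositions 4.1 and 4.4, and the lower bounds from Propositions 3.2 and 3.3. If $n=1$ or $\epsilon>1/512$, the lower bound holds because each ratio is at least one. ∎

Although regression and subset selection have the same worst case, they can behave very differently on a given set. Replacing the forward differences in Proposition 3.2 by central differences shows this.

PROPOSITION 4.6. *Let $n=3$ and $0<\epsilon\le1/2$. There is a poised set of eleven points, with all tolerances $\epsilon$, on which unweighted regression has error at most $C$, while $\kappa^I(Y)\ge1/(1536\epsilon)$.*

*Proof.* Take the three far points and the four pairs $t_ke^1\pm\epsilon e^{j_k}$, where $(t_k)=(-\frac14,0,\frac14,\frac12)$ and $(j_k)=(2,3,3,2)$.

In the notation (3.1), with $j=j_k$, pair $k$ has mean value $P_0(t_k)+\epsilon^2a_{jj}$ and central quotient $b_j+b_j't_k$. The quotients bound all $b_j$ and $b_j'$. The mean at $t=0$ and the value at $e^3$ then bound $P_0(0)$ and $a_{33}$. The other far values bound $a_{22}$ and $a_{23}$, and the other means bound $P_0$. So the set is poised, and the means, quotients, and far values control $\|P\|_B$ uniformly in $\epsilon$.

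Let $\gamma$ have the entries $-1,3,-3,1$ on the four pairs, the same on both members, and zero at the far points. It annihilates $\mathcal P$. Since $q_1=10$, the regression residual is the orthogonal projection of $\bar f-T(Y)$ onto $\gamma$. It is therefore bounded, and it is constant on each pair. By (2.1), the means, quotients, and far values of $m-T$ are bounded, so $\|f-m\|_B\le C$.

A poised subset of ten points must omit a member of a pair. For exact values of $f=x_1^3/6$, its interpolant satisfies $\gamma^T(f-m)(Y)=1/32$. So $|f-m|\ge1/96$ at the omitted point, while $f-m=0$ at its partner, at distance $2\epsilon$. Markov's inequality, as in Lemma 3.1, gives the bound. ∎

## 5. Regression along a spanning tree.

The fits in §3 fail because they leave very different residuals at points that are very close together. Nearby points have almost the same Taylor error, and diagonal weights cannot express this. We now let the Taylor error accumulate along a tree. This is a discrete, branching analogue of the integrated Wiener process model for the error of polynomial regression [18]. A different use of Taylor expansions in least squares schemes appears in [19].

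Take a spanning tree of $Y$, rooted at $y^0$. For $k\ge1$, let $d_k$ be the distance from $y^k$ to its parent. Write $k\preceq i$ if $k\ge1$ and $y^k$ lies on the path from the root to $y^i$, including $y^i$ itself. Define

$$\Sigma_{ij}=\epsilon_i^2\delta_{ij}+\sum_{k\preceq i,\ k\preceq j}d_k^2\left(d_k^2+(y^i-y^k)^T(y^j-y^k)\right)^2. \tag{5.1}$$

In the original units, the sum is multiplied by $L^2$. For the star centered at $y^0$, the matrix $\Sigma$ is diagonal, and its entries are exactly those in (1.1).

To factor $\Sigma$, let $\xi_k=(a_k,b_k,H_k)$ consist of a scalar, a vector, and a symmetric matrix, with $|\xi_k|^2=a_k^2+\|b_k\|^2+\|H_k\|_F^2$. Set

$$Q_k(x)=d_k^3a_k+\sqrt2\,d_k^2\,b_k^T(x-y^k)+d_k(x-y^k)^TH_k(x-y^k).$$

Let $G$ be the linear map that takes $(\xi,\eta)$, with $\eta\in\mathbb{R}^{p_1}$, to the vector with entries $\epsilon_i\eta_i+\sum_{k\preceq i}Q_k(y^i)$. Expanding the square in (5.1) shows that $\Sigma=GG^T$. Hence $\Sigma$ is positive definite, and

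$$\|u\|_\Sigma^2:=u^T\Sigma^{-1}u=\min\Big\{\|\eta\|^2+\sum_k|\xi_k|^2:\ G(\xi,\eta)=u\Big\}. \tag{5.2}$$

For poised $Y$, the *tree regression* rule $A_\Sigma$ returns the quadratic that minimizes $\|m(Y)-\bar f\|_\Sigma$. If $\phi$ is a basis of $\mathcal P$ and $M$ has rows $\phi(y^i)^T$, the associated poisedness constant is

$$\Gamma=\max\{\|P\|_B:\|P(Y)\|_\Sigma\le1\}=\max_{x\in B}\sqrt{\phi(x)^T(M^T\Sigma^{-1}M)^{-1}\phi(x)} .$$

We need a form of Whitney's extension theorem. Versions with constants polynomial in $n$ are known [3]. Shepard's partition of unity [17], applied to Taylor polynomials as in [10], gives a short proof with a constant depending only on $p_1$.

LEMMA 5.1. *Let $P_0,\dots,P_p\in\mathcal P$ and $s_i=\|x-y^i\|$. Suppose that $\|D^a(P_i-P_j)(x)\|\le\beta s_i^{3-a}$ for $a=0,1,2$, whenever $s_j\le s_i$. Then there is a smooth $F$ that agrees with $P_i$ to second order at each $y^i$ and satisfies $\|D^3F\|\le C\beta p_1^{3/4}$.*

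*Proof.* Let $\theta_i=s_i^{-4}/\sum_ls_l^{-4}$ and $F=\sum_i\theta_iP_i$. Clearing denominators shows that $\theta_i$ is smooth on $\mathbb{R}^n$, and that $\theta_i-\delta_{il}$ vanishes to fourth order at $y^l$. This gives the required agreement.

Fix $x\notin Y$, let $y^j$ be a nearest sample point, and put $s=s_j$. For $a\le3$ we have $\|D^as_i^{-4}\|\le Cs_i^{-4}s^{-a}$, so the quotient rule gives $\|D^a\theta_i\|\le C\theta_is^{-a}$. Since $D^3F=\sum_iD^3(\theta_i(P_i-P_j))$, the Leibniz rule and Jensen's inequality yield

$$\|D^3F(x)\|\le C\beta\sum_i\theta_i(s_i/s)^3\le C\beta\Big(\sum_i\theta_i(s_i/s)^4\Big)^{3/4}\le C\beta p_1^{3/4}.$$

The last step uses $\theta_i\le(s/s_i)^4$. The bound extends to $Y$ by continuity. ∎

THEOREM 5.2. *Let $Y\subset B$ be poised, with arbitrary positive tolerances, and let $\Sigma$ be formed from a Euclidean minimum spanning tree of $Y$. Then*

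$$\kappa(A_\Sigma)\le\sqrt{2np_1}\;\Gamma+\tfrac43,\qquad \Gamma\le Cp_1^{13/4}\kappa^*(Y).$$

*Consequently, $\kappa(A_\Sigma)\le Cp_1^4\,\kappa^*(Y)$.*

*Proof.* Let $f\in\mathcal F$, and let $T_i$ be its quadratic Taylor polynomial at $y^i$. Take $Q_k$ to be $T_k$ minus the Taylor polynomial at the parent of $y^k$. Taylor's theorem gives

$$|a_k|\le\tfrac16,\qquad\sqrt2\,\|b_k\|\le\tfrac12,\qquad\|H_k\|\le\tfrac12,$$

so $|\xi_k|^2\le n/2$. Put $\eta_i=(\bar f_i-f(y^i))/\epsilon_i$. The sums along paths telescope, so $G(\xi,\eta)=\bar f-T_0(Y)$. By (5.2),

$$\|\bar f-T_0(Y)\|_\Sigma^2\le p_1+np/2\le2np_1 .$$

The vector $(m-T_0)(Y)$ is an orthogonal projection of $\bar f-T_0(Y)$ in this norm. Hence $\|m-T_0\|_B\le\sqrt{2np_1}\,\Gamma$. Since $\|f-T_0\|_B\le4/3$, the first inequality follows.

For the second, let $\|P(Y)\|_\Sigma\le1$. Write $P(Y)=G(\xi,\eta)$ with $\|\eta\|^2+\sum|\xi_k|^2\le1$, and set $P_i=\sum_{k\preceq i}Q_k$. Then $P_0=0$ and $|P(y^i)-P_i(y^i)|\le\epsilon_i$.

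We check the hypothesis of Lemma 5.1. Suppose $s_j\le s_i$. The difference $P_i-P_j$ is a signed sum of the $Q_k$ over the edges of the tree path from $y^i$ to $y^j$. Each such edge has $d_k\le\|y^i-y^j\|\le2s_i$, since otherwise exchanging it for the edge $y^iy^j$ would shorten the tree. It follows that $\|x-y^k\|\le(2p+1)s_i$. Therefore, for $a=0,1,2$,

$$\|D^aQ_k(x)\|\le2|\xi_k|\,d_k\left(d_k+\|x-y^k\|\right)^{2-a}\le36p_1^2\,|\xi_k|\,s_i^{3-a}.$$

As $\sum_k|\xi_k|\le\sqrt p$, the lemma applies with $\beta=36p_1^{5/2}$.

We obtain $F$ with $\|D^3F\|\le\beta'$, where $\beta'=Cp_1^{13/4}\ge1$. Since $F$ and its first two derivatives vanish at $y^0$, we have $\|F\|_B\le\frac43\beta'$. The function $(P-F)/\beta'$ lies in $\mathcal F$ and is bounded by $\epsilon_i$ at each $y^i$. Lemma 2.3 gives

$$\|P\|_B\le\beta'(\kappa^*+\tfrac43)\le33\beta'\kappa^*,$$

which is the second inequality. Finally, $n^2\le2p_1$ because $Y$ is poised, so $\sqrt{2np_1}\le2p_1^{3/4}$. ∎

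Thus a family of poised sample sets of bounded size supports uniformly fully quadratic models *if and only if* $\Gamma$ is bounded on it, and tree regression then produces such models. This applies in particular to the sets of §3, for fixed $n$.

The dependence on $p_1$ can be removed by passing to a subset. We use Fefferman's finiteness theorem [11, Theorem B], in the following form. There are constants $k_n$ and $C_n$ with this property. Let $u:Y\to\mathbb{R}$, and suppose that on each subset of at most $k_n$ points there are quadratics $P_y$ satisfying, for $a=0,1,2$,

$$|P_y(y)-u(y)|\le\epsilon_y,\qquad\|D^aP_y(y)\|\le1,\qquad\|D^a(P_y-P_z)(y)\|\le\|y-z\|^{3-a}.$$

Then some $F$ with $\|F\|_{C^3(\mathbb{R}^n)}\le C_n$ satisfies $|F(y)-u(y)|\le C_n\epsilon_y$ on $Y$.

COROLLARY 5.3. *Every poised $Y\subset B$ has a poised subset of at most $q_1k_n$ points on which minimum spanning tree regression has error at most $C_n\kappa^*(Y)$.*

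*Proof.* For $S\subset Y$, let $\nu_S(P)$ be the infimum of those $t>0$ for which some $F\in t\mathcal F$ satisfies $\|F\|_B\le t$ and $|F(y)-P(y)|\le t\epsilon_y$ on $S$. This is a seminorm on $\mathcal P$, and it is a norm exactly when $S$ is poised.

The Taylor polynomials of such an $F$ satisfy the three inequalities above up to a factor $Ct$. Hence $\nu_Y\le C_n\max_{|S|\le k_n}\nu_S$. Apply Lemma 2.4 to the functionals dominated by one of these seminorms. This yields a set $S$ of at most $q_1k_n$ points with $\nu_Y\le C_n\nu_S$; in particular, $S$ is poised.

If $f\in\mathcal F$ and $|f(y)|\le\epsilon_y$ on $S$, then $\nu_S(T)\le1$, as we see by taking $F=T-f$. So $\nu_Y(T)\le C_n$, which implies $\|T\|_B\le C_n(\Omega(Y)+1)$. By (2.1) and Lemma 2.3, $\kappa^*(S)\le C_n\kappa^*(Y)$. Now apply Theorem 5.2 to $S$. ∎

## 6. Summary and Conclusions.

In two or more variables, no scheme for choosing regression weights is within a constant factor of the best method on all sample sets. For scaled error bounds at least $\epsilon$, the largest loss has order $\epsilon^{-2/3}$ in the plane and $\epsilon^{-1}$ in higher dimensions. Replacing the star implicit in (1.1) by a minimum spanning tree gives a loss that depends on neither the geometry nor the error bounds.

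These results are consistent with the convergence theory of [2]. The sets in §3 are badly poised, and a model improvement algorithm would repair them with new evaluations. Theorem 5.2 shows that the existing values already determine a fully quadratic model, and that $\Gamma$ detects this.

Our analysis concerns the worst-case accuracy of a single model, and we have not tested tree regression inside an optimization algorithm. Like (1.1), it requires estimates of $L$ and of the error bounds. We do not claim that the exponent in $p_1^4$, or the dependence of the constants on $n$, is sharp.
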